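# A Short Proof of the Lower Bound for Active Automata Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof of the lower bound of Kruger, Garhewal and Vaandrager (2023) on the combined number of output and equivalence queries needed to learn a finite state machine. The proof takes an arbitrary finished run of the learner and repeats one step: redirect a transition that the run has not tested enough, and withdraw the final YES. It needs no analysis of the learner's knowledge or of its incorrect hypotheses. The same count also gives a stronger inequality, which asymptotically doubles the bound for learners that pose few equivalence queries.

**Keywords:** query learning; active automata learning; finite state machines; lower bounds.

## 1. Introduction

In the query learning model of Angluin (1987), a *learner* has to identify an automaton that is known only to a *teacher*. For finite state machines (FSMs), the learner may ask how the machine responds to a word (an *output query*), or submit a hypothesis that the teacher accepts or refutes (an *equivalence query*). An FSM with $n$ states and $k$ inputs can be learned with $\mathcal{O}(kn^2+n\log m)$ output queries and at most $n-1$ refuted hypotheses, where $m$ bounds the length of counterexamples; see Rivest and Schapire (1993) and Vaandrager et al. (2022). Wißmann (2026) recently verified this query complexity for the $L^\#$ algorithm in a proof assistant.

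In the other direction, Balcázar et al. (1997) showed that a weighted sum of the two query counts must be of order at least $(k-1)n^2$. Kruger et al. (2023) raised the constant from $1/16$ to about $1/4$, with the simplest proof that we know of. They cut a chain of states into two halves and hide a function in the transitions from the first half to the second. They then determine the worst-case cost of discovering one value of this function, and add up these costs.

We use their chain of states, but argue about finished runs instead. This gives the following results:

1. We prove the bound of Kruger et al. (2023) by a short, self-contained argument. It covers arbitrary hypotheses and adaptive output queries, and uses only minimal target machines with two outputs.

2. We obtain a stronger inequality by keeping the terms that the last line of the proof discards.

Section 2 fixes the model and gives a small example. Section 3 states the bounds and compares our argument with earlier work, and Section 4 concludes. The proofs are in Appendix A.

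## 2. A Brief Introduction to Learning FSMs

Our FSMs are deterministic and input complete, with an output on every transition. Two FSMs are *equivalent* if they produce the same outputs on every input word. An FSM is *minimal* if all its states are reachable and any two of them respond differently to some word.

The teacher holds a *target* FSM. An output query returns all outputs along a word, read from the initial state. The learner may choose this word adaptively, one input at a time, and we identify the query with the word that was actually read. An equivalence query may contain any FSM $\mathcal H$. The answer is YES if $\mathcal H$ is equivalent to the target. Otherwise it is NO, together with a *counterexample*: a word of any length on which the two machines produce different outputs.

A *run* is a complete dialogue in which all answers are correct for the target. A *learning algorithm* identifies the target whichever counterexamples it receives. So any unfinished dialogue whose answers are correct for a target can be completed to a run on that target.

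Following Kruger et al. (2023), we write $\sharp outp(L,n,k)$ for the worst-case number of output queries of algorithm $L$, over all teachers and all targets with $n$ states and $k$ inputs. Likewise, $\sharp equiv(L,n,k)$ is the worst-case number of equivalence queries answered NO. Since a YES is not counted, we may assume that the learner submits its result as an equivalence query, and that every run ends at its first YES.

As an example, take inputs $a,b$ and the target

$$\to q_2 \xrightarrow{a/0} q_1 \xrightarrow{a/0} q_0 \xrightarrow{b/1} \bot,$$

where all transitions not shown lead to $\bot$ with output 0. Suppose that the learner asks $bb$ and $abb$, sees only zeros, and then guesses the target. It has never tried the continuation $ab$ after the $b$-transition of $q_2$. If we redirect that transition to $q_1$, both output queries keep their answers, but the guess is now refuted by $bab$. The run has become the beginning of a longer run on a new target.

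## 3. Lower Bound Results

To prove Theorem 1, we repeat the step from the example along a chain $q_{n-2},\ldots,q_0$, starting at the initial state. A transition from $q_s$ to the sink can be redirected to $s$ later states of the chain, and each output query through it excludes at most one of them. So the transition costs the learner $s$ output queries or a counterexample. Charging each word to the last non-chain transition that it takes ensures that no word is counted twice.

**Theorem 1 (Kruger et al., 2023)** *Let $L$ be a learning algorithm, $n\ge3$ and $k\ge2$. Then*

$$\sharp outp(L,n,k)+\left(\left\lceil \tfrac n2\right\rceil-1\right)\cdot\sharp equiv(L,n,k)\ \ge\ (k-1)\cdot\left\lfloor \tfrac n2\right\rfloor\cdot\left(\left\lceil \tfrac n2\right\rceil-1\right).$$

The weight $\lceil n/2\rceil-1$ enters only in the last line of the proof, where we also discard the contribution of about half of the chain. If we keep that contribution and leave the weight free, we get the following bound.

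**Theorem 2** *Let $L$ be a learning algorithm, $n\ge3$ and $k\ge2$. For every integer $t$ with $1\le t\le n-2$,*

$$\sharp outp(L,n,k)+t\cdot\sharp equiv(L,n,k)\ \ge\ (k-1)\left(t\,(n-1-t)+\binom t2\right).$$

For $t=\lceil n/2\rceil-1$, this strictly improves Theorem 1 whenever $n\ge5$. For $t=n-2$, it shows that a learner with at most $n-1$ refuted hypotheses, such as $L^\#$, needs at least $(k-3)\binom{n-1}{2}$ output queries in the worst case. Theorem 1 gives about $(k-3)n^2/4$ for such a learner.

**Discussion** The argument dispenses with three parts of the proof of Kruger et al. (2023).

- *The two halves and the hidden function.* These ensure that a word meets at most one unknown transition. We only need each word to be charged at most once, and this holds by definition.

- *The analysis of what the learner knows.* The earlier proof introduces "important" sequences, observes that they determine the hidden function, and bounds what each type of query reveals about them. We let the teacher choose its counterexamples freely until the run is over. The only hypothesis we examine is one that has just been accepted, so its behavior is known.

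- *The addition of worst cases.* The earlier proof needs the worst cases for all function values to occur together, however the learner interleaves its queries. A teacher that achieves this is left implicit there. Our inequality counts the words of a single run.

Several ingredients are borrowed. Our starting machine belongs to the family of Kruger et al. (2023), and is a variant of the combination lock of Moore (1956). Changing the target while preserving earlier answers is the usual principle behind lower bounds in query learning (Angluin, 1988). Redirecting an insufficiently tested transition is a classical device in conformance testing (Vasilevskii, 1973; Lee and Yannakakis, 1996), whose connection with learning was studied by Berg et al. (2005). Our contribution is to apply this device to finished runs, in order along the chain, together with the charging rule.

## 4. Conclusions and Future Work

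We derived the bound of Kruger et al. (2023), and a stronger one, from one pass over the transitions of a chain. The argument does not exploit long counterexamples, so it leaves open whether the term $n\log m$ in the upper bounds is necessary. It would also be interesting to know whether another starting machine gives a larger constant than that of Theorem 2.

## Appendix A. Proofs

### Proof of Theorem 1

Fix distinct inputs $a$ and $b$, and start with the target

$$\to q_{n-2}\xrightarrow{a/0}\cdots\xrightarrow{a/0}q_1\xrightarrow{a/0}q_0\xrightarrow{b/1}\bot,$$

where all transitions not shown lead to $\bot$ with output 0. For $s\ge1$, call the $k-1$ transitions from $q_s$ with inputs other than $a$ the *exits of height $s$*. We will change only the destinations of exits. The target therefore stays minimal with $n$ states: the $a$-transitions reach every state, and $a^jb$ produces a 1 from $q_j$ only.

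In a run, call an exit of height $s$ *paid* if it is the last exit taken in the target by some counterexample, or by at least $s$ output queries. Take any run of $L$ on the starting target, and visit the exits in order of decreasing height. Whenever the current exit $e$, with height $s$ and input $x$, is unpaid, do the following.

1. Since $e$ still leads to $\bot$, it is the last exit of every word that takes it. Hence no counterexample and fewer than $s$ output queries take $e$. So for some $j\in\{0,\ldots,s-1\}$, no output query takes $e$ and continues with $a^jb$. Redirect $e$ to $q_j$.

2. All exits of height below $s$ still lead to $\bot$, so the outputs change exactly for the words that take $e$ and continue with $a^jb$. Thus every answer in the run remains correct, except for the final YES. Replace it by NO with counterexample $a^{n-2-s}\,x\,a^jb$, and let $L$ finish on the new target.

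Now $e$ is paid by this counterexample. Exits that were paid before stay paid: the words that paid for them did not take $e$, by the first sentence of step 1, so their paths are unchanged.

We end with a run in which every exit is paid. Give each output query weight 1 and each counterexample weight $t\ge1$. A word has at most one last exit, and a paid exit of height $s$ collects weight at least $\min(s,t)$. Hence

$$\sharp outp(L,n,k)+t\cdot\sharp equiv(L,n,k)\ \ge\ (k-1)\sum_{s=1}^{n-2}\min(s,t). \tag{1}$$

For $t=\lceil n/2\rceil-1$, the sum contains $n-1-t=\lfloor n/2\rfloor$ terms equal to $t$, which proves the theorem. ∎

### Proof of Theorem 2

In (1), the terms with $s\ge t$ add up to $t(n-1-t)$, and those with $s<t$ add up to $\binom t2$. ∎
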